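\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{question}{Question}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\E}{\mathbf{E}}

\title{How Many Experts Does Learning from Coarse Labels Need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

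\begin{abstract}
In the coarse label model of Fotakis, Kalavasis, Kontonis and Tzamos, an expert is a partition of the $k$ fine labels, and each example is annotated by a random expert from a pool. Their learning guarantees apply when the pool is $\alpha$-information preserving, meaning that it retains an $\alpha$ fraction of every total variation distance. We ask whether such a pool always contains a small panel of experts that can replace it.

We show that $O(\log k/\alpha^2)$ random experts are $\mathrm{poly}(\alpha/k)$-information preserving, which is enough for efficient Statistical Query learning. This size is optimal up to a factor $\log(1/\alpha)$. Our main result is that a loss of nearly this order cannot be avoided. There are pools with constant $\alpha$ in which every panel of polylogarithmic size, however it is selected and weighted, has parameter at most $\exp(-(\log k)^{1-o(1)})$. These pools are built from two-server private information retrieval.

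We also prove that, in the worst case and up to a polynomial change in $k$, retaining any positive constant takes as many experts as retaining almost all of $\alpha$. This number is at least the message length of constant-query binary linear locally decodable codes of length $k^{\Omega(1)}$, up to a constant factor.
\end{abstract}

\section{Introduction}

Annotators differ in the distinctions they can make. One can name the breed of a dog but not that of a cat, a second can do the opposite, and a third can only report size and color. None of them may ever produce an exact label, and yet their answers together can carry enough information to train a fine grained classifier. Fotakis, Kalavasis, Kontonis and Tzamos~\cite{FKKT21} gave a condition on the population of annotators under which this is so, and showed that it allows one to run any Statistical Query (SQ) algorithm on the fine labels.

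Their condition is an average over the whole population, which may contain exponentially many kinds of annotators. A dataset, however, is labeled by the few who were hired. Experience with spectral quantities suggests that this should not matter much. By the matrix Chernoff bound~\cite{AW02,Tro12}, if a random $k\times k$ projection has a well conditioned mean, then so does the average of $O(\log k)$ samples. In this work we show that the condition of~\cite{FKKT21} behaves differently. Logarithmically many annotators do preserve polynomial-time learnability, but even polylogarithmically many may need far more examples than the population they came from.

\subsection{Our Model and Results}

We first recall how coarse labels are generated. Throughout, there are $k\ge 2$ fine labels.

\begin{definition}[Coarse Labels and Information Preservation~\cite{FKKT21}]
Let $\pi$ be a distribution over partitions of $[k]$ and let $\D$ be a distribution on $[k]$. Draw $z\sim\D$ and $\cS\sim\pi$ independently, and let $\D_\pi$ be the law of the cell of $\cS$ that contains $z$. We call $\pi$ \emph{$\alpha$-information preserving} if
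\[
\TV(\D^1_\pi,\D^2_\pi)\ \ge\ \alpha\cdot\TV(\D^1,\D^2)\qquad\text{for all }\D^1,\D^2 ,
\]
and we write $\alpha(\pi)$ for the largest such $\alpha$.
\end{definition}

The reduction of~\cite{FKKT21} answers a statistical query of tolerance $\tau$ from $\wt O(k^4/(\tau^3\alpha(\pi)^2))$ coarsely labeled examples. Our interest is in what happens to $\alpha(\pi)$ when most of the partitions are removed.

\begin{definition}[Pools and Panels]
We call a partition an \emph{expert} and $\pi$ a \emph{pool}. A \emph{panel of size $m$} is any distribution $\wh\pi$ on at most $m$ experts from the support of $\pi$. A \emph{random panel} of size $m$ is the empirical distribution of $m$ independent draws from $\pi$. For $0<\beta\le\alpha$, let $m^\star(k,\alpha,\beta)$ be the least $m$ such that every $\alpha$-information preserving pool on at most $k$ labels has a $\beta$-information preserving panel of size $m$.
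\end{definition}

\begin{question}\label{q:main}
How many experts must we hire from an information preserving pool so that the panel is itself information preserving?
\end{question}

Hoeffding's inequality and a net of the $\ell_1$ ball show that $O(k\log(1/\eps)/\eps^2)$ random experts lose at most $\eps$ in the parameter. Our first result is that exponentially fewer suffice for efficient learning.

\begin{theorem}[Logarithmic Panels]\label{thm:small}
Let $\pi$ be an $\alpha$-information preserving pool on $k$ labels and let $\delta\in(0,1)$. With probability at least $1-\delta$, a random panel $\wh\pi$ of size $m=\lceil 72\,\alpha^{-2}\log(2k/\delta)\rceil$ satisfies
\[
\alpha(\wh\pi)\ \ge\ \frac{\alpha}{12\,km}.
\]
\end{theorem}

Hence every class that is efficiently SQ learnable can be learned, with overhead $\mathrm{poly}(k/\alpha)$, from the labels of one fixed panel of size $O(\log k/\alpha^2)$. In Appendix~\ref{app:ident} we show that $\Omega(\log k/(\alpha^2\log(1/\alpha)))$ experts can be necessary just to have $\alpha(\wh\pi)>0$.

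The parameter in Theorem~\ref{thm:small} depends on $k$, although that of the pool may not. One might hope to remove this dependence by hiring polylogarithmically many experts, or by choosing them and their weights with care. Our main result rules this out. We fix the constant $\alpha_0=1/168$, which we have not optimized.

\begin{theorem}[Pools without Small Informative Panels]\label{thm:main}
There is an absolute constant $C$ such that, for all $k\ge2$ and $m\ge16$, there is an $\alpha_0$-information preserving pool on at most $k$ labels in which every panel $\wh\pi$ of size $m$ satisfies
\[
\alpha(\wh\pi)\ \le\ 2\,k^{-1/w},\qquad\text{where } w=\exp\big(C\sqrt{\log m\,\log\log m}\,\big).
\]
In particular, for $m=(\log k)^{O(1)}$ we have $\alpha(\wh\pi)\le\exp(-(\log k)^{1-o(1)})$.
\end{theorem}

So, whichever polylogarithmic panel we hire, there are two label distributions with disjoint supports that the pool tells apart with $O(1)$ examples, while the panel needs $\exp((\log k)^{1-o(1)})$. Together, the two theorems describe all panel sizes from a large constant times $\log k$ up to any fixed power of $\log k$. Over $\alpha_0$-information preserving pools, the worst-case value of $\log(1/\alpha(\wh\pi))$ for the best panel lies between $(\log k)^{1-o(1)}$ and $O(\log k)$.

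\paragraph{Panels that Retain a Constant.}
Suppose now that we insist on a parameter that does not depend on $k$. We could ask for any positive constant, however small, or we could ask the panel to reproduce every distance of the pool almost exactly. These two demands turn out to have the same worst-case price, up to a polynomial change in the number of labels.

\begin{theorem}[Retaining a Constant is as Costly as Retaining Everything]\label{thm:equiv}
For all $\eps>0$ and $\beta\in(0,\alpha_0]$ there is an integer $C$ with the following property. Let $\pi$ be any pool on $k$ labels, and let $\wh\pi$ be a random panel of size $C\cdot m^\star(k^C,\alpha_0,\beta)$. With probability at least $0.9$, all distributions $\D^1,\D^2$ satisfy
\[
\big|\TV(\D^1_{\wh\pi},\D^2_{\wh\pi})-\TV(\D^1_\pi,\D^2_\pi)\big|\ \le\ \eps\cdot\TV(\D^1,\D^2).
\]
In particular, $m^\star(k,\alpha,\alpha-\eps)\le C\cdot m^\star(k^C,\alpha_0,\beta)$ for all $\alpha>\eps$.
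\end{theorem}

This lets us turn a slight failure of sampling into an almost complete loss of information. Call a map $F:\{\pm1\}^N\to\{\pm1\}^K$ a \emph{$(q,\eta)$-local code} if, for every $j\in[N]$, there are at least $\eta K$ disjoint sets of at most $q$ coordinates on each of which the product of $F(\sigma)$ equals $\sigma_j$ for all $\sigma$. Binary linear locally decodable codes with a constant number of queries and constant noise tolerance have this form, with constant $q$ and $\eta$~\cite{KT00,GKST06}.

\begin{corollary}[Panels and Locally Decodable Codes]\label{cor:ldc}
Fix $\beta\in(0,\alpha_0]$. If there is a $(q,\eta)$-local code with message length $N$ and length $K\ge2$, then $m^\star(K^C,\alpha_0,\beta)\ge N/C$ for some $C=C(q,\eta,\beta)$. Consequently, for every fixed $r$ and all sufficiently large $k$,
\[
m^\star(k,\alpha_0,\beta)\ \ge\ \exp\big((\log\log k)^r\big).
\]
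\end{corollary}

For constant $\beta<\alpha_0$, we do not determine where $m^\star(k,\alpha_0,\beta)$ lies between this bound and $O(k)$. By the corollary, an upper bound of $k^{o(1)}$ would imply that constant-query binary linear locally decodable codes have superpolynomial length, which to our knowledge is open. We also note that our hard pools have large cells. We do not know whether a comparable loss can occur with cells of bounded size.

\subsection{Related Work}

Subsequent work on the model of~\cite{FKKT21} includes a characterization of identifiability and efficient algorithms for Gaussian mean estimation under convex partitions~\cite{KMZZZ26}. Ahn, \"Ozg\"ur and Pilanci~\cite{AOP20} bound the number of specialized classifiers that are needed when all of them vote on the same example. In our setting an example is seen by a single expert. We are not aware of earlier work on Question~\ref{q:main}.

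The question is one of sparsifying a sum of seminorms on $\R^k$. For general seminorms, $\wt O(k)$ terms suffice~\cite{JLLS23}. Logarithmic bounds are known in spectral settings, such as the Alon--Roichman theorem~\cite{AR94} and the matrix Chernoff bound. The closest work to our lower bounds is that of Bri\"et, Dvir and Gopi~\cite{BDG19}, who relate locally decodable codes to distributions over smooth functions whose mean is not uniformly approximated by few samples. The reduction in Corollary~\ref{cor:ldc} is of their type. A deviation of this kind says nothing about $\alpha(\wh\pi)$ on its own, since $\alpha(\pi)$ is a minimum that may be attained elsewhere and may be zero. Sections~\ref{sec:lower} and~\ref{sec:equiv} overcome this.

We borrow several tools. The identity~\eqref{eq:pir} is the core of the private information retrieval scheme of Dvir and Gopi~\cite{DG16}, in a form close to the one that Liu, Vaikuntanathan and Wee~\cite{LVW17} use for conditional disclosure of secrets. Turning an entropy gap into a gap in total variation by repetition and hashing comes from the study of statistical zero knowledge~\cite{GSV99}. Berman, Degwekar, Rothblum and Vasudevan~\cite{BDRV19} used entropic distances to go beyond the range in which total variation can be polarized directly. The layers in Lemma~\ref{lem:amplify} are reminiscent of Bourgain's construction of badly complemented copies of $\ell_1^n$ in $L_1$~\cite{Bou81}.

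\section{Notation and Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $\one_S$ for the indicator vector of $S$. Logarithms are natural unless a base is shown, and entropies are in bits. A matrix is a \emph{contraction} if each of its columns has $\ell_1$ norm at most $1$. It has \emph{denominator $D$} if its entries are integer multiples of $1/D$. For $f\in\R^k$ we set
\[
f(S)=\sum_{z\in S}f_z,\qquad \|f\|_{\cS}=\sum_{S\in\cS}|f(S)|,\qquad \|f\|_\pi=\E_{\cS\sim\pi}\|f\|_{\cS}.
\]
These are seminorms, and $|f([k])|\le\|f\|_{\cS}\le\|f\|_1$. Since $\D_\pi(S)=\Pr[S\in\cS]\cdot\D(S)$, we have $2\,\TV(\D^1_\pi,\D^2_\pi)=\|\D^1-\D^2\|_\pi$. Therefore
\[
\alpha(\pi)=\min\big\{\|f\|_\pi:\ \|f\|_1=1,\ f([k])=0\big\}.
\]

\begin{fact}\label{fact:all}
If $\pi$ is $\alpha$-information preserving, then $\|f\|_\pi\ge(\alpha/3)\|f\|_1$ for every $f\in\R^k$.
\end{fact}
\begin{proof}
Let $s=|f([k])|\le\|f\|_\pi$. The vector $f'=f-f([k])\one_{\{1\}}$ sums to zero, so $\alpha(\|f\|_1-s)\le\|f'\|_\pi\le\|f\|_\pi+s$.
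\end{proof}

\section{Learning from a Small Panel}

\subsection{Overview of the Proof of Theorem~\ref{thm:small}}

A union bound over all $f$ would cost $k$ experts, so we follow a single random vector instead. Imagine that $f$ has a wide Gaussian prior and that each expert reports the sums $f(S)$ over its cells with unit noise. We track the sum of the posterior standard deviations of the coordinates. Applying information preservation to the posterior shows that a fresh expert removes an $\Omega(\alpha^2)$ fraction of this sum, until the noise level is reached. A small posterior covariance then gives a bound for all $f$ at once.

\subsection{The Progress Made by One Expert}

For a positive definite $k\times k$ matrix $H$ let $\Psi(H)=\sum_z\sqrt{(H^{-1})_{zz}}$. For a partition $\cS$ let $G_{\cS}=\sum_{S\in\cS}\one_S\one_S^T$.

\begin{lemma}[Potential Drop]\label{lem:drop}
Let $a>0$, and suppose that $\|f\|_\pi\ge a\|f\|_1$ for all $f\in\R^k$. If $\Psi(H)\ge2k/a$, then
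\[
\E_{\cS\sim\pi}\Psi(H+G_{\cS})\le(1-a^2/8)\,\Psi(H).
\]
\end{lemma}
\begin{proof}
Write $\Psi=\Psi(H)$, $\Sigma=H^{-1}$, $\sigma_z=\sqrt{\Sigma_{zz}}$ and $\tau_S=\sqrt{\one_S^T\Sigma\one_S}$. Fix $\cS$, and for $z\in S\in\cS$ let $r_z=(\Sigma\one_S)_z/\sqrt{1+\tau_S^2}$. Since $H+G_{\cS}\succeq H+\one_S\one_S^T$, the Sherman--Morrison formula gives
\[
\sqrt{((H+G_{\cS})^{-1})_{zz}}\le\sqrt{\sigma_z^2-r_z^2}\le\sigma_z-\frac{r_z^2}{2\sigma_z}.
\]
Summing over $z$ and using Cauchy--Schwarz, we get $\Psi-\Psi(H+G_{\cS})\ge(\sum_zr_z)^2/(2\Psi)$. Moreover,
\[
\sum_zr_z=\sum_{S\in\cS}\frac{\tau_S^2}{\sqrt{1+\tau_S^2}}\ge\sum_{S\in\cS}(\tau_S-1)\ge\sum_{S\in\cS}\tau_S-k .
\]
Averaging the hypothesis over $f\sim\mathcal N(0,\Sigma)$ gives $\E_{\cS}\sum_{S\in\cS}\tau_S\ge a\Psi$. Hence $\E_{\cS}\sum_zr_z\ge a\Psi-k\ge a\Psi/2$, and Jensen's inequality finishes the proof.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:small}}

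Let $a=\alpha/3$, so that Lemma~\ref{lem:drop} applies by Fact~\ref{fact:all}. Let $\cS_1,\dots,\cS_m$ be the experts drawn, and set
\[
H_0=(a/4k)^2I,\qquad H_t=H_{t-1}+G_{\cS_t},\qquad \Psi_t=\Psi(H_t).
\]
The sequence $\Psi_t$ is nonincreasing and starts at $4k^2/a$. By the lemma, $Y_t=\Psi_t\cdot\one\{\Psi_t>2k/a\}$ satisfies $\E Y_t\le(1-a^2/8)\E Y_{t-1}$. Markov's inequality gives
\[
\Pr[\Psi_m>2k/a]\le2k\,e^{-a^2m/8}\le\delta .
\]
Assume that $\Psi_m\le2k/a$. Every $f$ satisfies $|f_z|\le\sqrt{(H_m^{-1})_{zz}}\sqrt{f^TH_mf}$, so
\[
\|f\|_1\le\frac{2k}{a}\sqrt{f^TH_mf}\le\frac{2k}{a}\Big(\frac{a}{4k}\|f\|_1+m\|f\|_{\wh\pi}\Big).
\]
Rearranging gives $\|f\|_{\wh\pi}\ge a\|f\|_1/(4km)$, as claimed. \qed

\section{Pools without Small Informative Panels}\label{sec:lower}

\subsection{Overview of the Proof of Theorem~\ref{thm:main}}

We need a pool that sees every vector, although each of its small panels nearly misses one. We begin with an object that has only the second property.

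\begin{definition}[Switchable Family]
Contractions $M_1,\dots,M_N$ form a \emph{$\delta$-switchable family} if, for every $J\subseteq[N]$, there is a vector $g$ with $\|g\|_1=1$ such that
\[
\|M_jg\|_1\le\delta\quad(j\in J),\qquad\qquad\|M_jg\|_1\ge1/2\quad(j\notin J).
\]
The family has \emph{order $n$} if the matrices have at most $n$ rows and at most $n$ columns.
\end{definition}

Private information retrieval provides $0$-switchable families in which $N$ is superpolylogarithmic in $n$. These families can have a large common kernel, so they do not preserve information. The obvious repair is to reveal $g$ with some probability, but this helps a panel as much as it helps the pool.

Instead, we add new labels that store all the outputs $M_jg$, and we give them more mass than $g$. The pool sees the new labels, because together its experts measure exactly these outputs. A panel $J$ measures only the outputs that vanish. Now only $g$ remains to be revealed, and it carries a smaller share of the mass. Tensor powers let us protect $g$ in the same way by a still lighter layer, and so on. After $T$ layers, the part that must be revealed has relative mass at most $2^{-T}$. The pool sees each layer directly, so its own parameter does not decay with $T$.

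\subsection{From Matrices to Partitions}

The following lemma allows us to work with signed matrices in place of partitions.

\begin{lemma}[Realization by Partitions]\label{lem:realize}
Let $B_1,\dots,B_N$ be contractions with $n$ columns and denominator $D$.
\begin{enumerate}
\item There are partitions $\cS_1,\dots,\cS_N$ of a set of $2Dn$ labels, and a map $g\mapsto\wt g$ from $\R^n$ to vectors that sum to zero, with $\|\wt g\|_1=\|g\|_1$ and $\|\wt g\|_{\cS_j}=\|B_jg\|_1$ for all $j$.
\item Suppose that $\frac1N\sum_j\|B_jg\|_1\ge a\|g\|_1$ for all $g$. Suppose also that, for every $J\subseteq[N]$ with $|J|\le m$, some $g\ne0$ satisfies $\|B_jg\|_1\le b\|g\|_1$ for all $j\in J$. Then there is an $(a/7)$-information preserving pool on $2Dn$ labels in which every panel of size $m$ has $\alpha(\wh\pi)\le b$.
\end{enumerate}
\end{lemma}
\begin{proof}
The labels are the triples $(x,c,s)\in[n]\times\Z_D\times\{\pm1\}$, and $\wt g(x,c,s)=s\,g_x/(2D)$. Fix $j$. For each column $x$, choose disjoint sets $I_{r,x}\subseteq\Z_D$ of sizes $D|B_j(r,x)|$, one for each row $r$. This is possible because $B_j$ is a contraction. For every nonzero row $r$ and each $s\in\{\pm1\}$, the partition $\cS_j$ has the cell
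\[
\{(x,\,c,\,s\cdot\mathrm{sgn}\,B_j(r,x)):\ x\in[n],\ c\in I_{r,x}\},
\]
on which $\wt g$ sums to $s(B_jg)_r/2$. The remaining labels are grouped in pairs $\{(x,c,1),(x,c,-1)\}$, on which $\wt g$ sums to zero. This proves the first part.

For $u\in\Z_D$, let $\cT_u$ be the partition into the pairs $\{(x,c,1),(x,c+u,-1)\}$. The pool $\pi$ draws a uniform $\cS_j$ with probability $1/7$ and a uniform $\cT_u$ with probability $6/7$. We have $\|\wt g\|_{\cT_u}=0$ for all $g$ and $u$, and a panel contains at most $m$ of the $\cS_j$. So the second hypothesis gives $\alpha(\wh\pi)\le b$.

To bound $\alpha(\pi)$, take any vector $f$ on the labels and let
\[
\Delta=\E_u\|f\|_{\cT_u}=\frac1D\sum_{x,c,c'}|f(x,c,1)+f(x,c',-1)| .
\]
Let $\mu_x$ be the average of $f(x,c,1)$ over $c$, and let $g_x=2D\mu_x$, so that $\wt g(x,c,s)=s\mu_x$. By convexity, $\sum_{x,c'}|f(x,c',-1)+\mu_x|\le\Delta$. The triangle inequality then gives $\sum_{x,c}|f(x,c,1)-\mu_x|\le2\Delta$. Thus $\|f-\wt g\|_1\le3\Delta$. Since $a\le1$,
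\[
a\|f\|_1\le a\|g\|_1+3\Delta\le\E_j\|\wt g\|_{\cS_j}+3\Delta\le\E_j\|f\|_{\cS_j}+6\Delta=7\|f\|_\pi .\qedhere
\]
\end{proof}

\subsection{From Switchable Families to Information Preserving Pools}

\begin{lemma}[Amplification]\label{lem:amplify}
Suppose that there is a $\delta$-switchable family of $N$ matrices with order $n$ and denominator $D$. Then, for every integer $T\ge1$, there is an $\alpha_0$-information preserving pool on at most $48ND(T+1)(Nn)^T$ labels in which every panel of size at most $N/2$ has $\alpha(\wh\pi)\le\delta+2^{-T}$.
\end{lemma}
\begin{proof}
Pad the matrices with zeros so that they are $n\times n$. Let $M$ be the $Nn\times n$ contraction obtained by stacking $M_1/N,\dots,M_N/N$. For $0\le t\le T$ let
\[
V_t=(\R^n)^{\otimes t}\otimes(\R^{Nn})^{\otimes(T-t)} .
\]
For $t\ge1$, let $M^{(t)}$ and $M_j^{(t)}$ be the maps on $V_t$ that apply $M$ and $M_j$ to the $t$-th factor. They are contractions, $M^{(t)}$ maps $V_t$ to $V_{t-1}$, and
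\begin{equation}\label{eq:stack}
\|M^{(t)}y\|_1=\frac1N\sum_{j}\|M^{(t)}_jy\|_1\qquad\text{for all }y\in V_t .
\end{equation}
For $y=(y_0,\dots,y_T)\in V_0\oplus\dots\oplus V_T$, define
\[
B_jy=\frac13\Big(\ \big(M_j^{(t)}y_t\big)_{t=1}^T\,,\ \ \big(\tfrac18y_{t-1}-M^{(t)}y_t\big)_{t=1}^T\,,\ \ \tfrac18y_T\ \Big).
\]
The first block contains the measurements of expert $j$. The second checks that each layer stores the outputs of the next, and the third reveals the last layer. Each column of $B_j$ has norm at most $(1+1+1/8)/3\le1$. The denominator is $24ND$, and there are at most $(T+1)(Nn)^T$ columns. We verify the two hypotheses of Lemma~\ref{lem:realize}.

By~\eqref{eq:stack} and the triangle inequality, every $y$ satisfies
\[
\frac3N\sum_j\|B_jy\|_1=\sum_{t=1}^T\Big(\|M^{(t)}y_t\|_1+\big\|\tfrac18y_{t-1}-M^{(t)}y_t\big\|_1\Big)+\tfrac18\|y_T\|_1\ \ge\ \tfrac18\|y\|_1 .
\]
So we can take $a=1/24$, which gives $a/7=\alpha_0$.

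Now let $|J|\le N/2$, and let $g$ be the vector that the switchable family provides for $J$. At least half of the indices lie outside $J$, so $\|Mg\|_1\ge1/4$. Set
\[
y_t=g^{\otimes t}\otimes(8Mg)^{\otimes(T-t)} .
\]
Then $M^{(t)}y_t=y_{t-1}/8$, so the second block of $B_jy$ vanishes. For $j\in J$ we have $\|M_j^{(t)}y_t\|_1\le\delta\|y_t\|_1$. Finally, $\|y_T\|_1=1$ and $\|y_0\|_1\ge2^T$. Hence $\|B_jy\|_1\le(\delta+2^{-T})\|y\|_1$ for all $j\in J$.
\end{proof}

\subsection{The Proof of Theorem~\ref{thm:main}}

It remains to construct a large $0$-switchable family. We use matching vectors.

\begin{lemma}[Grolmusz~\cite{Gro00}; see also~\cite{DG16}]\label{lem:mv}
There is a constant $c>0$ such that, for all large $h$, there are $N\ge\exp(c\log^2h/\log\log h)$ pairs of vectors $u_i,v_i\in\Z_6^h$ with $\langle u_i,v_i\rangle=0$ for all $i$, and $\langle u_i,v_j\rangle\in\{1,3,4\}$ for all $i\ne j$.
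\end{lemma}

\begin{lemma}[Switchable Families from Matching Vectors]\label{lem:pir}
Any $N$ pairs as in Lemma~\ref{lem:mv} yield a $0$-switchable family of $N$ matrices with order $3\cdot6^h$ and denominator $2$.
\end{lemma}
\begin{proof}
We reduce $u_i$ and $v_i$ modulo $2$ or $3$ as the context requires. Let $\psi:\Z_3\to\{-1,0,1\}$ send each residue to its representative. Note that $\psi(p)+\psi(p')=0$ if and only if $p+p'=0$ in $\Z_3$. The columns of $M_j$ are indexed by $(x,a,b)\in\Z_2^h\times\Z_3\times\Z_3^h$, its rows by $x\in\Z_2^h$, and
\[
(M_jg)_x=\frac12\sum_{a,b}\psi\big(a-\langle b,v_j\rangle\big)\,\big(g(x,a,b)+g(x+v_j,a,b)\big).
\]
This is a contraction with denominator $2$. Given $J$, define, modulo $3$,
\[
a(x)=\sum_{i\notin J}(-1)^{\langle x,u_i\rangle},\qquad b(x)=\sum_{i\notin J}(-1)^{\langle x,u_i\rangle}u_i,\qquad\Lambda_j(x)=a(x)-\langle b(x),v_j\rangle .
\]
Let $g$ be the uniform distribution on the $2^h$ triples $(x,a(x),b(x))$. Then
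\[
(M_jg)_x=2^{-h-1}\big(\psi(\Lambda_j(x))+\psi(\Lambda_j(x+v_j))\big).
\]
In $\Z_3$ we have
\begin{equation}\label{eq:pir}
\Lambda_j(x)+\Lambda_j(x+v_j)=\sum_{i\notin J}(-1)^{\langle x,u_i\rangle}\big(1+(-1)^{\langle u_i,v_j\rangle}\big)\big(1-\langle u_i,v_j\rangle\big).
\end{equation}
The middle factor vanishes when $\langle u_i,v_j\rangle\in\{1,3\}$, and the last one vanishes when $\langle u_i,v_j\rangle=4$. Only the term $i=j$ survives, and it equals $\pm2\neq0$. So $M_jg=0$ for $j\in J$. For $j\notin J$, each of the $2^h$ entries of $M_jg$ has absolute value at least $2^{-h-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:mv} provides $N=2m$ pairs in dimension $h=\exp(O(\sqrt{\log m\log\log m}))$. The $v_j$ are distinct, so $N\le6^h$. Let $T=\lfloor\log_2k/(20h)\rfloor$. If $T\ge1$, Lemmas~\ref{lem:pir} and~\ref{lem:amplify} give an $\alpha_0$-information preserving pool on at most
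\[
96\cdot6^h(T+1)(3\cdot36^h)^T\le2^{20hT}\le k
\]
labels, in which every panel of size $m$ has $\alpha(\wh\pi)\le2^{-T}\le2k^{-1/(20h)}$. If $T=0$, the last expression exceeds $1$, and the pool consisting of the partition into singletons will do. We choose $C$ so that $w\ge20h$.
\end{proof}

\section{Panels that Retain a Constant}\label{sec:equiv}

\subsection{Overview of the Proof of Theorem~\ref{thm:equiv}}

We show that a single combinatorial dimension controls both demands. It is defined through conditional entropy rather than total variation, because entropy adds over independent copies, so that any gap in it can be amplified.

A \emph{source} $P$ is a joint law of a bit $B$ and a label $Z\in[k]$. We write it as a pair of nonnegative vectors $(P_0,P_1)$. Let $H_P(\cS)\in[0,1]$ be the entropy of $B$ given the cell of $\cS$ that contains $Z$. Explicitly,
\[
H_P(\cS)=\sum_{S\in\cS}\Phi(P_0(S),P_1(S)),\qquad\Phi(a,b)=(a+b)\log_2(a+b)-a\log_2a-b\log_2b .
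\]
The function $\Phi$ is continuous and homogeneous of degree one, and $0\le\Phi(a,b)\le a+b$.

\begin{definition}[Entropy Dimension]
For $\gamma>0$, let $d_\gamma(k)$ be the fat-shattering dimension of the functions $H_P$. That is, $d_\gamma(k)$ is the largest $N$ for which there are partitions $\cS_1,\dots,\cS_N$ of $[k]$ and thresholds $\theta_1,\dots,\theta_N$ such that, for every $J\subseteq[N]$, some source $P$ has
\[
H_P(\cS_j)\ge\theta_j+\gamma\quad(j\in J),\qquad\qquad H_P(\cS_j)\le\theta_j-\gamma\quad(j\notin J).
\]
\end{definition}

The theorem follows from two lemmas.

\begin{lemma}[The Dimension Suffices]\label{lem:upper}
For every $\eps>0$ there are $\gamma>0$ and $C_1$ such that the following holds for every pool $\pi$ on $k$ labels. With probability at least $0.9$, a random panel of size $m\ge C_1(d_\gamma(k)+1)$ satisfies $\big|\|f\|_{\wh\pi}-\|f\|_\pi\big|\le\eps\|f\|_1$ for all $f$ that sum to zero.
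\end{lemma}

\begin{lemma}[The Dimension is Necessary]\label{lem:lower}
For all $\gamma>0$ and $\beta\in(0,\alpha_0]$ there is an integer $C_2$ such that $m^\star(k^{C_2},\alpha_0,\beta)\ge(d_\gamma(k)+1)/2$ for all $k\ge2$.
\end{lemma}

\subsection{Total Variation from Entropies: Proof of Lemma~\ref{lem:upper}}

We first show that, for every $\eps'>0$, there are finitely many $\lambda_i\in(0,1)$ and $c_i\in\R$ with
\begin{equation}\label{eq:approx}
\Big|\min(a,b)-\sum_ic_i\,\Phi\big(\lambda_ia,(1-\lambda_i)b\big)\Big|\le\eps'(a+b)\qquad\text{for all }a,b\ge0 .
\end{equation}
By homogeneity we may take $(a,b)=(t,1-t)$. The function $\phi_\lambda(t)=\Phi(\lambda t,(1-\lambda)(1-t))$ vanishes at $0$ and $1$, and differentiating twice gives
\[
-t(1-t)\,\phi_\lambda''(t)=\frac{2\lambda(1-\lambda)}{\log2}\cdot\frac1{1+(2\lambda-1)(2t-1)} .
\]
The closed span in $C[0,1]$ of the functions $1/(1+s(2t-1))$, for $|s|<1$, contains their derivatives in $s$ at $s=0$. It therefore contains all polynomials.

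Choose a polynomial $p$ that vanishes at $0$ and $1$ and is within $\eps'/2$ of $\min(t,1-t)$. By the above, there is a finite combination such that $R=p-\sum_ic_i\phi_{\lambda_i}$ satisfies $|t(1-t)R''(t)|\le\eps'/2$ on $(0,1)$. Let $W(t)=-t\log t-(1-t)\log(1-t)$, so that $W''=-1/(t(1-t))$. The two functions $\eps'W/2\pm R$ are continuous and concave, and they vanish at both endpoints. Hence they are nonnegative, and $|R|\le\eps'/2$. This proves~\eqref{eq:approx}.

Now let $f$ sum to zero, with $\|f\|_1=1$. Then $f=(\D^1-\D^2)/2$ for two distributions, and $\|f\|_{\cS}=1-\sum_{S\in\cS}\min(\D^1(S),\D^2(S))$. Consider the sources $P^i=(\lambda_i\D^1,(1-\lambda_i)\D^2)$. Summing~\eqref{eq:approx} over the cells gives
\[
\Big|\,\|f\|_{\cS}-1+\sum_ic_iH_{P^i}(\cS)\Big|\le2\eps'\qquad\text{for every partition }\cS .
\]
It follows that
\begin{equation}\label{eq:dev}
\big|\|f\|_{\wh\pi}-\|f\|_\pi\big|\le4\eps'+\Big(\sum_i|c_i|\Big)\sup_P\Big|\E_{\cS\sim\wh\pi}H_P(\cS)-\E_{\cS\sim\pi}H_P(\cS)\Big| .
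\end{equation}
We bound the supremum with the following standard result.

\begin{fact}[Uniform Convergence~\cite{BL98}; see also~\cite{ABCH97}]\label{fact:uc}
For every $\xi>0$ there are $\gamma>0$ and $C$ such that the following holds. If a class of $[0,1]$-valued functions on a finite set has fat-shattering dimension $d$ at margin $\gamma$, then, with probability at least $0.9$, a sample of $m\ge C(d+1)$ i.i.d.\ points estimates the means of all its functions to within $\xi$.
\end{fact}

The lemma follows from~\eqref{eq:dev} with $\eps'=\eps/8$ and $\xi=\eps/(2+2\sum_i|c_i|)$, which depend only on $\eps$. \qed

\subsection{Switchable Families from Entropy Gaps: Proof of Lemma~\ref{lem:lower}}

Let $N=d_\gamma(k)$, with witnesses $\cS_j$ and $\theta_j$. The claim is trivial for $N\le1$, so assume that $N\ge2$. Then $\theta_j\in[\gamma,1-\gamma]$.

We first note that $N=O_\gamma(k)$. By homogeneity and uniform continuity, there is $L=L(\gamma)$ with $|\Phi(u)-\Phi(u')|\le\gamma\|u\|_1+L\|u-u'\|_1$ for all $u,u'\in\R_+^2$. Hence $|H_P(\cS)-H_{P'}(\cS)|\le\gamma+L\|P-P'\|_1$. The sources for the $2^N$ sets $J$ are therefore $(\gamma/L)$-separated points of the unit ball of $\ell_1^{2k}$. Comparing volumes gives $2^N\le(1+2L/\gamma)^{2k}$.

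Let $s$ be a large integer, to be chosen in terms of $\gamma$ and $\beta$. Fix $j$ and let $\ell=\lfloor\theta_js\rfloor$. For $z\in[k]^s$, let $c(z)$ be the tuple of cells of $\cS_j$ that contain $z_1,\dots,z_s$. Let $A\in\Z_2^{\ell\times s}$ and $U\in\Z_2^\ell$ be uniform and independent. The columns of $M_j$ are indexed by $(b,z)\in\Z_2^s\times[k]^s$, and column $(b,z)$ is
\[
\tfrac12\Big(\mathrm{Law}\big(c(z),A,Ab\big)-\mathrm{Law}\big(c(z),A,U\big)\Big).
\]
These matrices are contractions with order $n=(2k)^s2^{s^2}$ and denominator $D=2^{s^2+s+1}$.

Given $J$, take the corresponding source $P$ and let $g=P^{\otimes s}$. Then $\|M_jg\|_1$ is the total variation distance between $(c,A,Ab)$ and $(c,A,U)$, where $(b,z)\sim g$ and $c=c(z)$. Let $p_c$ be the law of $b$ given $c$. The variable $-\log_2p_c(b)$ is a sum of $s$ independent terms. Each has mean $H_P(\cS_j)$ and second moment at most $2\max_{0<p\le1}p\log_2^2p\le3$. By Chebyshev's inequality, the sum is within $\gamma s/2$ of its mean, except with probability at most $\zeta=12/(\gamma^2s)$.

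\paragraph{The case $j\in J$.}
Let $p'_c$ be the restriction of $p_c$ to the strings of probability at most $2^{-(\theta_j+\gamma/2)s}$, and let $|p_c'|$ be its total mass. The mass removed is at most $\zeta$ on average over $c$. Distinct strings collide under $A$ with probability $2^{-\ell}$, so the image $A_*p_c'$ satisfies $\E_A\|A_*p'_c\|_2^2\le\|p'_c\|_2^2+2^{-\ell}|p'_c|^2$. By Cauchy--Schwarz,
\[
\E_A\big\|A_*p'_c-|p'_c|\,2^{-\ell}\one\big\|_1\le2^{\ell/2}\|p'_c\|_2\le2^{-\gamma s/4}.
\]
Hence $\|M_jg\|_1\le\zeta+2^{-\gamma s/4}$.

\paragraph{The case $j\notin J$.}
With probability at least $1-\zeta$, the string $b$ lies in the set $Q_c=\{b':p_c(b')\ge2^{-(\theta_j-\gamma/2)s}\}$, and then $Ab\in AQ_c$. On the other hand, $\Pr[U\in AQ_c]\le2^{(\theta_j-\gamma/2)s-\ell}\le2^{1-\gamma s/2}$. Hence $\|M_jg\|_1\ge1-\zeta-2^{1-\gamma s/2}$.

\medskip
For a large enough $s=s(\gamma,\beta)$, the family is therefore $(\beta/3)$-switchable. Apply Lemma~\ref{lem:amplify} with $T=\lceil\log_2(3/\beta)\rceil$. Since $s$ and $T$ are constants and $N=O_\gamma(k)$, the resulting pool has at most $k^{C_2}$ labels. All its panels of size at most $N/2$ have $\alpha(\wh\pi)<\beta$. \qed

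\subsection{The Proofs of Theorem~\ref{thm:equiv} and Corollary~\ref{cor:ldc}}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Take $\gamma$ and $C_1$ from Lemma~\ref{lem:upper}, and then $C_2$ from Lemma~\ref{lem:lower}. The function $m^\star$ is nondecreasing in $k$. So, for any integer $C\ge\max(2C_1,C_2)$, the panel has size at least $C_1(d_\gamma(k)+1)$. Apply Lemma~\ref{lem:upper} with $f=\D^1-\D^2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ldc}]
We may assume that $q$ is even. For each $j$ keep exactly $\lceil\eta K\rceil\le K$ of the decoding sets. Append $qK$ coordinates that are identically $1$, and use them to enlarge the sets to size exactly $q$, keeping those for the same $j$ disjoint. The new length is $K'=(q+1)K$.

The matrix $B_j$ has a row for each decoding set $\{x_1,\dots,x_q\}$ of $j$ and each $s\in\{\pm1\}^q$ with product $1$. This row computes $2^{1-q}\sum_is_ig_{x_i}$. Then $B_j$ is a contraction with denominator $2^{q-1}$, and
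\[
\|B_jF(\sigma)\|_1=\lceil\eta K\rceil\,\kappa_{\sigma_j},\qquad\text{where }\ \kappa_{\pm1}=\E_{y\sim\{\pm1\}^q}\Big[\,|y_1+\dots+y_q|\ \Big|\ \textstyle\prod_iy_i=\pm1\Big].
\]
The second difference of $i\mapsto|q-2i|$ is $4$ at $i=q/2$ and zero elsewhere. Therefore
\[
|\kappa_1-\kappa_{-1}|=2^{1-q}\Big|\sum_{i=0}^q(-1)^i\binom qi|q-2i|\Big|=2^{3-q}\binom{q-2}{q/2-1}>0 .
\]
Let $\pi$ be the uniform pool on the partitions $\cS_1,\dots,\cS_N$ from the first part of Lemma~\ref{lem:realize}. It has $2^qK'$ labels. Given a panel supported on a set $J$ of at most $N/2$ indices, let $\sigma$ be $1$ on $J$ and $-1$ elsewhere, and let $f=\wt{F(\sigma)}$. Then
\[
\big|\|f\|_{\wh\pi}-\|f\|_\pi\big|\ge2\eps\|f\|_1,\qquad\text{where }\ \eps=\frac{\eta\,|\kappa_1-\kappa_{-1}|}{4(q+1)} .
\]
So Theorem~\ref{thm:equiv}, applied with this $\eps$, forces $C\cdot m^\star((2^qK')^C,\alpha_0,\beta)>N/2$. This is the first claim, after enlarging $C$.

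For every integer $r'\ge2$, Efremenko~\cite{Efr12} constructed binary linear locally decodable codes with $2^{r'}$ queries and length $\exp\exp\big(O((\log N)^{1/r'}(\log\log N)^{1-1/r'})\big)$. Taking $r'>r$ gives the second claim.
\end{proof}

\appendix

\section{The Number of Experts Needed for Identifiability}\label{app:ident}

Here we show that the panel size in Theorem~\ref{thm:small} is optimal up to a factor $\log(1/\alpha)$, even if we only ask the panel to determine the label distribution.

\begin{proposition}
There are absolute constants $c,C>0$ such that, for all $\alpha\le1/14$ and $k\ge\alpha^{-C}$, there is an $\alpha$-information preserving pool on at most $k$ labels in which every panel of size at most $c\log k/(\alpha^2\log(1/\alpha))$ has $\alpha(\wh\pi)=0$.
\end{proposition}
\begin{proof}
Let $R=\lfloor1/(98\alpha^2)\rfloor\ge2$, let $n\ge1$, and set $m=n(R-1)$. For $e=(i,s)$ in $\mathcal E=[n]\times\{\pm1\}^R$, let $A_e$ be the map on $(\R^R)^{\otimes n}$ that applies the functional $\langle s,\cdot\rangle$ to the $i$-th factor. It is a contraction with integer entries. Khintchine's inequality gives $\E_s|\langle s,y\rangle|\ge\|y\|_2/\sqrt2\ge\|y\|_1/\sqrt{2R}$ for $y\in\R^R$. Hence $\E_e\|A_eg\|_1\ge7\alpha\|g\|_1$ for all $g$.

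Call an $m$-subset of $\mathcal E$ \emph{balanced} if each $i\in[n]$ occurs in it exactly $R-1$ times. The maps in a balanced set have a common kernel vector $y_1\otimes\dots\otimes y_n$, where $y_i\ne0$ is orthogonal to the $R-1$ sign vectors paired with $i$.

By log-concavity of the binomial coefficients, the balanced pattern is the most likely vector of counts for a uniformly random $m$-subset. There are at most $\binom{nR}{n}\le(eR)^n$ such vectors, so a random $m$-subset is balanced with probability at least $(eR)^{-n}$. Let $L=\lfloor(eR)^nm\log|\mathcal E|\rfloor+1$. By a union bound over the $m$-subsets, there are permutations $\rho_1,\dots,\rho_L$ of $\mathcal E$ such that every $m$-subset is mapped to a balanced set by at least one of them.

Let $B_e$ be block diagonal, with blocks $A_{\rho_1(e)},\dots,A_{\rho_L(e)}$. These matrices satisfy the hypotheses of Lemma~\ref{lem:realize} with $a=7\alpha$ and $b=0$. The resulting pool has $2LR^n\le R^{C'n}$ labels, for an absolute constant $C'$. We take $n=\lfloor\log k/(C'\log R)\rfloor$, which is at least $1$ when $C=2C'$.
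\end{proof}

\end{document}
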